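# A Short Proof of the Sample Complexity Bounds for Multiclass PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a nondegenerate concept class of Daniely–Shalev-Shwartz (DS) dimension $d$ has PAC sample complexity $\Theta((d+\log(1/\delta))/\varepsilon)$. This statement contains the main theorem of Hanneke, Moran, and Zhang [2024], and its upper bound is due to Pabbaraju [2026]. The existing proof passes through a spanning lemma for multivariate monomials and a martingale analysis of predictors trained on prefixes of the sample. We need neither. A single homogeneous linear system bounds the density of one-inclusion graphs, and Jensen's inequality converts the resulting leave-one-out bound into a PAC bound. Apart from elementary algebra and probability, the only result we invoke is the marriage theorem.

## 1 Introduction

In multiclass learning, a learner receives independent labeled examples from a distribution over $\mathcal X\times\mathcal Y$ and must predict the labels of new examples. The label space $\mathcal Y$ may be infinite. Brukhim et al. [2022] proved that a concept class is learnable in the Probably Approximately Correct (PAC) sense exactly when its DS dimension $d$ [Daniely and Shalev-Shwartz, 2014] is finite. The main theorem of Hanneke et al. [2024, Theorem 1.9] bounds the sample complexity of every nondegenerate class $\mathcal H$ as follows:

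$$
\Omega\left(\frac{d+\log(1/\delta)}{\varepsilon}\right)\le \mathcal M_{\mathcal H}(\varepsilon,\delta)\le O\left(\frac{d^{3/2}\log(d)\log(d/\varepsilon)+\log(1/\delta)}{\varepsilon}\right). \tag{1}
$$

Their upper bound combines list sample compression, boosting, and a reduction to classes of bounded graph dimension.

Pabbaraju [2026] later showed that the lower bound in (1) is tight. His argument is also the simplest earlier proof of the upper bound that we know. It has four steps.

1. A lemma of Hanneke et al. [2026] shows that monomials involving at most $d$ variables span the real functions on a finite class of DS dimension $d$. It is proved by interpolation and an induction with a peeling procedure inside it.
2. Counting the variables in a monomial basis bounds the density of the one-inclusion graph.
3. Orienting that graph, with a compactness argument for infinite label spaces, gives a leave-one-out bound.
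4. A theorem of Aden-Ali et al. [2023], proved with a forward and a reverse martingale, gives the high probability bound.

In this paper, we replace the first two steps by one direct argument: if the graph is too dense, then a certain linear system has a nonzero solution, and a pseudo-cube can be read off from that solution. The third step is a known application of the marriage theorem. We replace the fourth step by a vote over all half-size subsamples, which we analyze by double counting and convexity. We also prove the lower bound, so the paper is self-contained.

We write $[n]:=\{1,\dots,n\}$, and logarithms are natural. The restriction of a function $h$ to a set $I$ is $h|_I$, and $V|_I:=\{h|_I:h\in V\}$. For a sequence $\mathbf s$, we write $\mathbf s_J$ for the subsequence indexed by $J$ and $\mathbf s_{-i}$ for the result of deleting the $i$-th term.

**Outline** Section 1.1 fixes the definitions, and Section 1.2 states the main theorem. Section 2 derives a leave-one-out bound from the DS dimension. Section 3 turns it into the upper bound on sample complexity. The proofs are in Appendices A–C.

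### 1.1 Multiclass learning

Fix a nonempty concept class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. A classifier $h$ has error rate $\mathrm{er}_P(h):=\mathbb P_{(X,Y)\sim P}(h(X)\ne Y)$. A distribution $P$ is **realizable** if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$, and a finite sequence of examples is realizable if some $h\in\mathcal H$ labels all of it correctly. A sample $S\sim P^n$ from a realizable $P$ is almost surely realizable, because the probability that it is not is at most $n\cdot\mathrm{er}_P(h)$ for every $h\in\mathcal H$. As in Hanneke et al. [2024], measurability is taken for granted. It is automatic for countable $\mathcal X$ and $\mathcal Y$.

**Definition 1.1** (Sample complexity). *A **learner** $\mathcal A$ maps finite sequences of examples to classifiers. The **sample complexity** $\mathcal M_{\mathcal H}(\varepsilon,\delta)$ is the least positive integer $n_0$ for which some learner satisfies $\mathbb P_{S\sim P^n}(\mathrm{er}_P(\mathcal A(S))>\varepsilon)\le\delta$ for all $n\ge n_0$ and all realizable $P$.*

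Our learners are deterministic, and our lower bound also applies to randomized learners.

**Definition 1.2** (Pseudo-cube and DS dimension, Daniely and Shalev-Shwartz 2014). *Let $I$ be a finite set. Two functions in $\mathcal Y^I$ are **$i$-neighbors** if they differ at $i$ and nowhere else. A nonempty finite set $B\subseteq\mathcal Y^I$ is a **pseudo-cube** if each of its members has an $i$-neighbor in $B$ for each $i\in I$. The **DS dimension** $\dim(\mathcal H)$ is the supremum of $|I|$ over finite $I\subseteq\mathcal X$ such that $\mathcal H|_I$ contains a pseudo-cube.*

**Definition 1.3** (One-inclusion graph, Haussler et al. 1994). *Let $F$ be finite and $V\subseteq\mathcal Y^F$. The **one-inclusion graph** of $V$ has vertex set $V$ and edge set*

$$
E(V):=\{(i,v|_{F\setminus\{i\}}): i\in F,\ v\in V\}.
$$

*The edge $(i,f)$ **contains** the vertices that extend $f$.*

Edges containing a single vertex are included, so every vertex lies in exactly $|F|$ edges.

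### 1.2 Main results

Following Hanneke et al. [2024], we call $\mathcal H$ **nondegenerate** if two of its members agree at one feature and disagree at another. Such a class has $\dim(\mathcal H)\ge1$.

**Theorem 1.4.** *Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have DS dimension $d<\infty$. For all $\varepsilon,\delta\in(0,1)$,*

$$
\mathcal M_{\mathcal H}(\varepsilon,\delta)\le\left\lceil\frac{7(d+\log(1/\delta))}{\varepsilon}\right\rceil. \tag{2}
$$

*If $\mathcal H$ is nondegenerate, $\varepsilon\le1/16$, and $\delta\le1/8$, then also*

$$
\mathcal M_{\mathcal H}(\varepsilon,\delta)\ge\frac{d-1+4\log(1/\delta)}{32\varepsilon}\ge\frac{d+\log(1/\delta)}{32\varepsilon}. \tag{3}
$$

Inequality (2) implies the upper bound in (1), where, as usual, the logarithmic factors multiplying $d^{3/2}$ are taken to be at least 1. For comparison, Pabbaraju [2026, Corollary 1.1] obtains $9.64(d+\log(2/\delta))/\varepsilon$.

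Inequality (3) implies the lower bound in (1) in its precise form [Hanneke et al., 2024, Theorem 2.5, inequality (5)], on the same range of parameters. Some restriction on the range is necessary: predicting the first training label everywhere shows that $\mathcal M_{\mathcal H}(1/2,1/2)=1$ for every binary class.

We prove (3) in Appendix A and claim no new idea for it. The hard distributions are those of Hanneke et al. [2024], which go back to Ehrenfeucht et al. [1989]. Conditioning on an edge, as in the transductive lower bound of Daniely and Shalev-Shwartz [2014], lets one calculation handle both terms.

## 2 Density, DS dimension, and polynomial weights

The following lemma is the only place where the upper bound uses the definition of the DS dimension.

**Lemma 2.1.** *Every finite $U\subseteq\mathcal Y^{[n]}$ with $\dim(U)\le d$ satisfies $|E(U)|\ge(n-d)|U|$.*

The sizes of the edges sum to $n|U|$, so the lemma says that $\sum_{e\in E(U)}(|e|-1)\le d|U|$. This is the density bound of Pabbaraju [2026], conjectured up to a constant by Daniely and Shalev-Shwartz [2014]. Our contribution is the proof, given in Appendix B.

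We briefly describe the idea. If there are too few edges, we can weight the vertices by univariate polynomials of degree less than $n-d$, not all zero, so that the total weight of each edge $(i,f)$ has a root at $i$. We then sum out coordinates for as long as the weights do not all cancel. Each coordinate summed out contributes a root, so more than $d$ coordinates remain. Summing out any further coordinate cancels everything, so the support of the remaining weights is a pseudo-cube.

Passing to a minimal set on which the weights do not cancel is the device behind the proof of the Sauer–Shelah lemma by Frankl and Pach [1983]. With scalar weights, it gives a dual form of the spanning lemma of Hanneke et al. [2026], to whom the linear-algebraic approach to the DS dimension is due. Polynomial weights, which amount to Reed–Solomon codewords, give the edge count directly.

Lemma 2.1 is exactly the hypothesis needed for the following classical theorem.

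**Theorem 2.2** (Marriage theorem, Hall 1948). *Consider an indexed family, possibly infinite, of finite sets. Suppose that for every finite $k$, any $k$ members of the family have a union of size at least $k$. Then one can choose an element from each member so that all the chosen elements are distinct.*

**Proposition 2.3.** *If $\dim(\mathcal H)=d<\infty$, there is a learner $\mathcal A$ such that every realizable sequence $\mathbf s=((x_1,y_1),\dots,(x_k,y_k))$, of any length $k$, satisfies*

$$
|\{i\in[k]:\mathcal A(\mathbf s_{-i})(x_i)\ne y_i\}|\le d. \tag{4}
$$

The learner is the one-inclusion predictor of Haussler et al. [1994], in the matching formulation of Asilis et al. [2024]. The proof is in Appendix B.

## 3 Multiclass learning via subsample voting

### 3.1 Reduction from PAC learning to leave-one-out prediction

Algorithm 1 runs a given learner on every half of the sample and takes a plurality vote.

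---

**Algorithm 1:** Voting learner $\mathcal A_{\mathrm{vote}}$ built from a learner $\mathcal A$

**Input:** A sequence $S\in(\mathcal X\times\mathcal Y)^n$.

1. For each $J\subseteq[n]$ of size $m:=\lfloor n/2\rfloor$, set $h_J\leftarrow\mathcal A(S_J)$.
2. **Return** the classifier that maps $x$ to a most frequent label in the list $(h_J(x))_J$, with ties broken by a fixed rule.

---

**Theorem 3.1.** *Let $\mathcal A$ be a deterministic learner that satisfies (4) on all realizable sequences. For every realizable $P$, every $n\ge1$, and every $\varepsilon>0$,*

$$
\mathbb P_{S\sim P^n}\big(\mathrm{er}_P(\mathcal A_{\mathrm{vote}}(S))>\varepsilon\big)\le e^{\,d-n\varepsilon/7}.
$$

The proof is in Appendix C. Each voter $h_J$ has a hold-out set, namely the examples outside $J$. By (4), the voters make at most $d$ hold-out mistakes on average, on every realizable sample. The number of hold-out mistakes of a single voter is conditionally binomial, and Jensen's inequality lets us average the resulting exponential moment bounds however the voters depend on one another.

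This use of convexity goes back to Hoeffding's [1963] treatment of U-statistics. Blum et al. [1999] used convexity to compare cross-validation with a single hold-out set, and Cornec [2010] proved additive deviation bounds for cross-validation of subsample votes. Voting over subsamples is a form of bagging [Breiman, 1996], which Larsen [2023] proved optimal for binary empirical risk minimizers. Closer to our setting, Hanneke et al. [2024, Appendix B] and Hanneke and Shaeiri [2026] vote over subsamples to obtain a leave-one-out bound, and then appeal to Aden-Ali et al. [2023] for high probability. Theorem 3.1 shows that such a vote can carry out this last step itself.

### 3.2 Upper bound on sample complexity

Applying Theorem 3.1 to the learner of Proposition 2.3, with $\varepsilon=7(d+\log(1/\delta))/n$, gives the following result.

**Corollary 3.2.** *If $\dim(\mathcal H)=d<\infty$, there is a learner $\mathcal A_{\mathrm{vote}}$ such that for every realizable $P$, $n\ge1$, and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim P^n$,*

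$$
\mathrm{er}_P(\mathcal A_{\mathrm{vote}}(S))\le\frac{7(d+\log(1/\delta))}{n}.
$$

*In particular, (2) holds.*

## A Lower bound

*Proof of (3).* Suppose that with $n$ examples, a learner has error rate greater than $\varepsilon$ with probability at most $\delta$ under every realizable distribution.

Let $x_0,\dots,x_r$ be distinct features with $r\ge1$. Let $V\subseteq\mathcal H|_{\{x_0,\dots,x_r\}}$ be a nonempty finite set in which every member has an $x_i$-neighbor for every $i\in[r]$. For $q\in(0,1)$, give $x_0$ probability $1-q$ and each other $x_i$ probability $q/r$. Draw $v$ uniformly from $V$, draw $n$ features independently of each other and of $v$, and label them by $v$. Let $h$ be the learner's output, and set

$$
L:=\frac qr\,\big|\{i\in[r]:h(x_i)\ne v(x_i)\}\big|.
$$

Given $v$, the examples come from a realizable distribution under which $h$ has error rate at least $L$. Hence $\mathbb P(L>\varepsilon)\le\delta$.

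Fix $i\in[r]$. Condition on the sampled features, the learner's internal randomness, and the values of $v$ away from $x_i$. If $x_i$ was not sampled, then $h$ is determined, while $v(x_i)$ is uniform over at least two labels. In that case $h$ errs at $x_i$ with probability at least $1/2$. Summing over $i$ gives

$$
\mathbb E[L]\ge\frac q2\Big(1-\frac qr\Big)^n. \tag{5}
$$

First, nondegeneracy provides such a set $V$ with $r=1$. Take $q=2\varepsilon$. Then $L\in\{0,2\varepsilon\}$, so $\mathbb E[L]\le2\varepsilon\delta$. By (5) and $\delta\le1/8$, we get $(1-2\varepsilon)^n\le2\delta\le\delta^{2/3}$. Since $-\log(1-2\varepsilon)\le2\varepsilon/(1-2\varepsilon)\le8\varepsilon/3$, it follows that

$$
n\ge\frac{\log(1/\delta)}{4\varepsilon}.
$$

Second, if $d\ge2$, a pseudo-cube on $d$ features provides such a set $V$ with $r=d-1$. Take $q=8\varepsilon$. Then $L\le8\varepsilon$, so $\mathbb E[L]\le\varepsilon+8\varepsilon\delta\le2\varepsilon$. By (5) and Bernoulli's inequality, $4\varepsilon(1-8n\varepsilon/r)\le2\varepsilon$, that is,

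$$
n\ge\frac{d-1}{16\varepsilon}.
$$

This also holds trivially for $d=1$. Averaging the two bounds on $n$ gives the first inequality in (3). The second holds because $3\log(1/\delta)\ge1$. $\square$

## B Proofs of the results in Section 2

*Proof of Lemma 2.1.* Suppose that $|E(U)|<(n-d)|U|$, so in particular $n>d$. Attach to each $u\in U$ a real polynomial $p_u(t)$ of degree less than $n-d$, with coefficients to be chosen. For $I\subseteq[n]$ and $a\in U|_I$, put

$$
p_a:=\sum_{u\in U:\ u|_I=a}p_u .
$$

We require that

$$
p_f(i)=0\qquad\text{for every edge }(i,f)\in E(U). \tag{6}
$$

These are $|E(U)|$ homogeneous linear equations in $(n-d)|U|$ unknown coefficients, so they have a solution in which some $p_u$ is nonzero. Fix such a solution. Choose an inclusion-minimal $I\subseteq[n]$ for which

$$
B:=\{a\in U|_I: p_a\text{ is not the zero polynomial}\}
$$

is nonempty. Such a set exists because $I=[n]$ gives a nonempty $B$. Consider any $a\in B$.

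If $i\notin I$, then $p_a$ is the sum of $p_f$ over the edges $(i,f)$ with $f|_I=a$, so $p_a(i)=0$ by (6). Thus $p_a$ has at least $n-|I|$ roots. It is nonzero and has degree less than $n-d$, so $|I|>d$.

If $i\in I$, then the sum of $p_b$ over $b=a$ and all $i$-neighbors $b$ of $a$ in $U|_I$ equals $p_{a|_{I\setminus\{i\}}}$, which is zero by the minimality of $I$. Since $p_a\ne0$, another term of this sum is nonzero. Thus $a$ has an $i$-neighbor in $B$.

Therefore $B\subseteq U|_I$ is a pseudo-cube with $|I|>d$, contradicting $\dim(U)\le d$. $\square$

*Proof of Proposition 2.3.* Let $F\subseteq\mathcal X$ be finite. We first assign to each edge of $\mathcal H|_F$ at most one *owner*, so that every vertex owns all but at most $d$ of the edges containing it.

If $|F|\le d$, no owners are needed. Otherwise, form the family consisting of $|F|-d$ copies of the finite set $E(\{v\})$ for each $v\in\mathcal H|_F$. Consider a finite subfamily, and let $U$ be the set of vertices it involves. The subfamily has at most $(|F|-d)|U|$ members, its union is $E(U)$, and $\dim(U)\le d$. By Lemma 2.1 and Theorem 2.2, we can choose distinct edges, one from each member of the family. Let $v$ own the $|F|-d$ edges chosen from its copies. Fix such an assignment for every finite $F$.

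We now define $\mathcal A$. A realizable training sequence determines a function $f:D\to\mathcal Y$ on its set $D$ of features. At $x\in D$, predict $f(x)$. At $x\notin D$, predict $w(x)$ if the edge $(x,f)$ of $\mathcal H|_{D\cup\{x\}}$ has an owner $w$. In all other cases, including unrealizable training sequences, predict a fixed label.

Let $\mathbf s$ be realizable, with feature set $F$ and labeling $v\in\mathcal H|_F$. If $x_i$ occurs more than once in $\mathbf s$, then $\mathcal A(\mathbf s_{-i})$ is correct at $x_i$. Otherwise, it consults the edge $(x_i,v|_{F\setminus\{x_i\}})$ of $\mathcal H|_F$, and it is correct if $v$ owns this edge. Distinct indices of the second kind give distinct edges containing $v$, and $v$ owns all but at most $d$ of these. This proves (4). $\square$

## C Proof of Theorem 3.1

*Proof.* Let $S=((X_i,Y_i))_{i\in[n]}\sim P^n$ and $\hat h:=\mathcal A_{\mathrm{vote}}(S)$. Write $\operatorname{avg}_J$ for the average over all $J\subseteq[n]$ of size $m=\lfloor n/2\rfloor$, and set

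$$
R_J:=\mathrm{er}_P(h_J),\qquad N_J:=|\{i\in[n]\setminus J:h_J(X_i)\ne Y_i\}|.
$$

Wherever $\hat h$ errs, the correct label has at most half of the votes. Hence

$$
\mathrm{er}_P(\hat h)\le2\operatorname{avg}_J R_J. \tag{7}
$$

Almost surely, $S$ is realizable. Grouping the pairs $(J,i)$ by $K=J\cup\{i\}$ and applying (4) to each $S_K$ gives

$$
\sum_{|J|=m}N_J=\sum_{|K|=m+1}\big|\{i\in K:h_{K\setminus\{i\}}(X_i)\ne Y_i\}\big|\le d\binom n{m+1}\le d\binom nm .
$$

That is, almost surely,

$$
\operatorname{avg}_J N_J\le d. \tag{8}
$$

For fixed $J$, conditionally on $S_J$, the variable $N_J$ is binomial with parameters $n-m\ge n/2$ and $R_J$. Since $1-e^{-1}\ge4/7$,

$$
\mathbb E\big[e^{-N_J}\mid S_J\big]=\big(1-(1-e^{-1})R_J\big)^{n-m}\le e^{-2nR_J/7}. \tag{9}
$$

Using (7) and (8), then the convexity of the exponential, and then (9), we obtain

$$
\mathbb E\Big[e^{\,n\,\mathrm{er}_P(\hat h)/7-d}\Big]\le\mathbb E\Big[e^{\operatorname{avg}_J(2nR_J/7-N_J)}\Big]\le\operatorname{avg}_J\mathbb E\Big[e^{2nR_J/7-N_J}\Big]\le1 .
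$$

Markov's inequality now gives $\mathbb P(\mathrm{er}_P(\hat h)>\varepsilon)\le e^{\,d-n\varepsilon/7}$. $\square$
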